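# Beyond the Borda Ordering: What Preference Learning with Hidden Context Learns, and What It Costs in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Siththaranjan, Laidlaw and Hadfield-Menell showed that a utility function learned from comparisons with hidden context orders alternatives by Borda count. Reinforcement learning from human feedback (RLHF), however, depends on the learned values and not only on their order. We prove a cardinal version of their theorem. If annotators are Bradley–Terry–Luce with utilities in $[0,\beta]$, every learned utility gap lies between $1$ and $\cosh^2(\beta/4)$ times the gap in Borda log-odds, and both constants are optimal. The learned utility is also majorized by the annotators' average sorted utility. We then study distortion, the worst-case ratio of optimal to achieved expected utility. We determine the distortion $D(\beta)=\beta-\frac12\log\beta-O(1)$ of Borda count exactly for every $\beta$. For $\beta\ge28$, the distortion of standard on-policy RLHF, taken over all KL budgets, is exactly the same number. The previous guarantee was $O(\beta)$ and used reward clipping. If the reference policy covers the data only up to a factor $C\le e^{\beta/2}$, the distortion is of order $C\beta$ up to logarithms.

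## 1 Introduction

Preference labels depend on information that the reward model never sees, such as who the annotator was or which objective they had in mind. Siththaranjan et al. (2024) call this *hidden context*. Their main result, Theorem 3.1 of that paper, says that the learned utility is an increasing function of Borda count. This identifies the best-scoring alternative. It does not determine the outcome of RLHF, which has to stay close to a reference policy.

**Example 1.1.** A tutoring chatbot gives poor, routine and excellent answers equally often, and Borda count ranks them correctly. The scores $(-100,0,1)$ and $(-1,0,100)$ both agree with this ranking. Under the first, a small KL budget is spent on suppressing poor answers, with almost no distinction between the other two. Under the second, it is spent on promoting excellent answers. The ordinal theorem cannot tell the designer which will happen.

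Section 2 sets up the problem. Section 3 bounds the learned values, and Section 4 uses these bounds to analyze the trained policy. Our contributions are:

1. sharp two-sided bounds on the map from Borda count to learned utility, and a majorization theorem for the learned utility;
2. the exact distortion of Borda count at every noise level;
3. the exact distortion of unmodified on-policy RLHF for $\beta\ge28$, an explicit bound for every $\beta$, and the off-policy distortion up to logarithms.

## 2 Setting and Related Work

Let $\mathcal A$ be a finite set of alternatives and $\mu$ a distribution on it with full support. Pairs $a,b$ are drawn independently from $\mu$, and $a$ wins with probability $p(a,b)=1-p(b,a)$. Expectations over $a$ and $b$ are under $\mu$ unless marked otherwise. For a function $f$ and a distribution $\pi$ on $\mathcal A$, we write $f(\pi)=\mathbb E_{a\sim\pi}f(a)$.

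Let $\sigma(x)=1/(1+e^{-x})$ and $\operatorname{logit}=\sigma^{-1}$. With unlimited data, Bradley–Terry–Luce (BTL) preference learning returns

$$\hat u\in\arg\min_{r:\mathcal A\to\mathbb R}\ -\mathbb E_{a,b}\big[p(a,b)\log\sigma(r(a)-r(b))\big]+\frac\lambda2\,\mathbb E_a\, r(a)^2,\qquad\lambda\ge0. \tag{1}$$

For uniform $\mu$ this is the estimator of Siththaranjan et al., after rescaling $\lambda$. The Borda count is $\mathrm{BC}(a)=\mathbb E_b\,p(a,b)$. The first-order condition of (1) is

$$\mathrm{BC}(a)=F(\hat u(a))+\lambda\hat u(a),\qquad F(x):=\mathbb E_b\,\sigma(x-\hat u(b)). \tag{2}$$

Their ordinal theorem follows because $F$ is strictly increasing.

### 2.1 Hidden Context

Let $z\sim\mathcal D_z$ be the hidden context, $u(a,z)$ the utility, and $\bar u(a)=\mathbb E_z u(a,z)$ the expected utility. We say the data come from *BTL annotators with range $\beta>0$* if

$$p(a,b)=\mathbb E_z\,\sigma\big(u(a,z)-u(b,z)\big),\qquad 0\le u\le\beta. \tag{3}$$

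This is the hidden-context model in which independent Gumbel noise on each utility is part of the context. After dividing utilities by $\beta$, it is also the model of Gölz et al. (2025) with inverse temperature $\beta$. Nothing else is assumed about $u$ or $\mathcal D_z$. Under (3), a minimizer of (1) exists even for $\lambda=0$, where it is unique up to an additive constant.

### 2.2 Related Work

The link between BTL estimation and win rates goes back to Zermelo (1929). Anderson et al. (2009) and Rajkumar and Agarwal (2014) connect it to Borda count, and Halpern et al. (2026) give the ordinal theorem for general $\mu$. Joe (1988) and Aldous and Kolesnik (2018) use majorization to study win probabilities and score sequences. Our majorization result concerns the fitted utilities.

Gölz et al. (2025) introduced distortion for model (3). They bounded the distortion of Borda count between $(1-o(1))\beta$ and $O(\beta^2)$. They also showed that KL-constrained RLHF can have distortion $e^{\Omega(\beta)}$ when $\mu$ differs from the reference policy, while Nash learning attains the optimal value $\frac\beta2\coth\frac\beta2$. Alipour and Goyal (2026) improved the Borda upper bound to $\beta\coth\frac\beta2$. They asked what happens under a KL constraint when the two distributions are close.

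The closest work is Oko et al. (2026), who analyze RLHF *with reward clipping*. They obtain distortion $O(\beta)$ on-policy. In a representative regime they obtain $\tilde\Theta(\beta B+\beta)$, where $B$ bounds the log density ratio. Our bounds apply to the unclipped estimator and give the exact on-policy value for $\beta\ge28$.

We borrow two ideas. Lemma A.2 sharpens the linearization lemma of Gölz et al., using the one-sided concavity of $\sigma$ as Alipour and Goyal do. The lower bound in Theorem 3.3 is due to Gölz et al.; our contribution there is the matching upper bound.

## 3 Theoretical Analysis

For $f:\mathcal A\to\mathbb R$, let $f^\downarrow$ be the nonincreasing function on $(0,1)$ that has the same distribution as $f$ has under $\mu$. For bounded nonincreasing $f,g$ on $(0,1)$, write $f\preceq g$ if

$$\int_0^s\Big(f-\int_0^1 f\Big)\le\int_0^s\Big(g-\int_0^1 g\Big)\qquad\text{for all }s\in(0,1).$$

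This is majorization after centering. Let $\ell(a)=\operatorname{logit}\mathrm{BC}(a)$ be the Borda log-odds.

**Theorem 3.1 (Cardinal Borda theorem).** *Let $\hat u$ minimize (1).*

**(a)** *Let $p$ be arbitrary and $\lambda=0$, and put $K=\mathbb E_{a,b}\,e^{\hat u(a)-\hat u(b)}$. Whenever $\mathrm{BC}(a)\ge\mathrm{BC}(b)$,*

$$\ell(a)-\ell(b)\ \le\ \hat u(a)-\hat u(b)\ \le\ \frac{1+\sqrt K}{2}\,\big(\ell(a)-\ell(b)\big).$$

**(b)** *Under (3), for every $\lambda\ge0$,*

$$\hat u^\downarrow\ \preceq\ \mathbb E_z\big[u(\cdot,z)^\downarrow\big].$$

**(c)** *Under (3), the factor $(1+\sqrt K)/2$ in (a) can be replaced by $\cosh^2(\beta/4)$. For every $\beta$, the constants $1$ and $\cosh^2(\beta/4)$ are best possible.*

Proofs are in Appendix A. Parts (a) and (c) locate the monotone transformation that the ordinal theorem leaves open. It is the log-odds function, stretched by a factor whose bound does not depend on $\mu$ or on the number of alternatives. Part (b) compares the learned scale with the annotators' own scale.

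### 3.1 Comparison to expected utility

**Positive results.** Pooling annotators never produces a utility that is more spread out than theirs are on average.

**Corollary 3.2.** *Under (3), for every $\lambda\ge0$ and every convex $\phi:\mathbb R\to\mathbb R$,*

$$\mathbb E_a\,\phi\big(\hat u(a)-\hat u(\mu)\big)\le\mathbb E_z\mathbb E_a\,\phi\big(u(a,z)-u(\mu,z)\big),$$

$$\max\hat u-\min\hat u\le\mathbb E_z\big[\max_a u(a,z)-\min_a u(a,z)\big]\le\beta .$$

*Moreover, if $\mathrm{BC}(a)\neq\mathrm{BC}(b)$, then*

$$\sigma'(\beta)+\lambda\le\frac{\mathrm{BC}(a)-\mathrm{BC}(b)}{\hat u(a)-\hat u(b)}\le\frac14+\lambda .$$

The comparisons with the annotators' utilities become equalities when $\lambda=0$ and $u$ does not depend on $z$.

**Negative results.** The sorting in Theorem 3.1(b) has to come before the averaging. Take two alternatives for which $u(a,z)-u(b,z)$ equals $\beta$ with probability $1/3$ and $-\beta/2$ otherwise. Then $\bar u$ is constant. Strict concavity of $\sigma$ on $[0,\infty)$ gives $p(a,b)<1/2$, so $\hat u$ is not constant, and $\hat u^\downarrow\preceq\bar u^\downarrow$ fails.

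### 3.2 Connections to social choice theory

The *distortion of Borda count* is the least $D$ such that $\max_a\bar u(a)\le D\,\bar u(\hat a)$ for every instance of (3) and every Borda winner $\hat a$. Define

$$T(x)=2\tanh\frac x2,\qquad\kappa=\frac{T(\beta)}\beta,\qquad\gamma=1+\max_{0\le d\le\beta}\Big(\frac{T(d)}{T(\beta)}-\frac d\beta\Big),\qquad D(\beta)=\frac\gamma\kappa .$$

**Theorem 3.3.** *For every $\beta>0$, the distortion of Borda count is exactly $D(\beta)$.*

Since $1\le\gamma<2$, this is always below the earlier bound $\beta\coth\frac\beta2=2/\kappa$. As $\beta\to0$, $D(\beta)$ tends to $1$, whereas the earlier bound tends to $2$. As $\beta\to\infty$, the maximizer is $d=\log(2\beta)+o(1)$, and

$$D(\beta)=\beta-\tfrac12\big(1+\log(2\beta)\big)+o(1).$$

## 4 Case Study: KL-Constrained RLHF

In this section we assume (3) and take $\lambda=0$. Given a reference policy $\nu$ with full support and a budget $\tau\ge0$, RLHF returns

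$$\hat\pi\in\arg\max\{\hat u(\pi):\mathrm{KL}(\pi\|\nu)\le\tau\}.$$

This includes the KL-penalized policies $\hat\pi\propto\nu e^{t\hat u}$, which are also the solutions of direct preference optimization (Rafailov et al., 2023).

The *distortion of RLHF* on a class of instances is the least $D$ such that $\bar u(\pi)\le D\,\bar u(\hat\pi)$ for every instance, every $\tau$, every maximizer $\hat\pi$, and every feasible $\pi$. RLHF is *on-policy* if $\nu=\mu$.

**On-policy data.** A KL constraint makes the policy sensitive to the learned values, so it could in principle add to the worst-case loss caused by the Borda ordering. For $\beta\ge28$ it adds nothing.

**Theorem 4.1.** *For every $\beta>0$, the distortion $D_{\rm on}(\beta)$ of on-policy RLHF satisfies*

$$D(\beta)\ \le\ D_{\rm on}(\beta)\ \le\ \max\Big\{D(\beta),\ \frac{\beta}{\log(1+2\tanh(\beta/2))}\Big\}.$$

*In particular, $D_{\rm on}(\beta)=D(\beta)$ for all $\beta\ge28$.*

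The upper bound tends to $1$ as $\beta\to0$. For every $\beta$ it is smaller than $\beta\coth\frac\beta2$, the bound Alipour and Goyal proved for the unconstrained case alone.

The proof splits on the tilt $t$ in $\hat\pi\propto\mu e^{t\hat u}$. For $t\le1$, the expected utility of $\hat\pi$ is at least the KL budget it spends, and that budget limits what any competitor can gain. For $t\ge1$, either $\hat\pi$ is already good or the quantity $K$ of Theorem 3.1(a) is small. When $K$ is small, gains in learned utility translate into gains in Borda log-odds.

**Off-policy data.** The guarantee degrades with the coverage of the data by the reference policy.

**Theorem 4.2.** *Let $C\ge1$. On instances with $\nu\ge\mu/C$, the distortion of RLHF is at most $4C\beta\coth\frac\beta2$. There are absolute constants $c_0,C_0>0$ such that, for $C_0\le C\le e^{\beta/2}$, it is at least*

$$\frac{c_0\,C\beta}{\log C\,\log(C\beta)} .$$

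*The lower bound holds even if also $\nu\le C^3\mu$.*

Without clipping, the distortion can therefore be exponential in the log density ratio, in contrast to the nearly linear dependence that Oko et al. obtain with clipping. On-policy, clipping is not needed for linear distortion.

## 5 Conclusion

Preference learning with hidden context learns the Borda log-odds up to a bounded stretch, and it never spreads utilities more than the annotators do on average. For $\beta\ge28$, on-policy RLHF has exactly the distortion of Borda count.

For $\beta<28$ we give only the bounds of Theorem 4.1, and we do not know whether equality always holds. The logarithmic gap in Theorem 4.2 is also open. Like the theorem they extend, our results assume unlimited data and an unrestricted class of utility functions.

## References

- D. Aldous and B. Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. arXiv:1811.06662, 2018.
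- H. Alipour and M. Goyal. Utilitarian distortion under probabilistic voting. arXiv:2602.11152, 2026.
- L. B. Anderson, H. Dandurova, J. E. Falk and L. Yeganova. Relationships between Borda voting and Zermelo ranking. *Social Choice and Welfare*, 2009.
- P. Gölz, N. Haghtalab and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? *NeurIPS*, 2025. arXiv:2505.23749.
- D. Halpern, E. Micha, A. D. Procaccia, B. Schiffer, I. Shapira and S. Zhang. AI alignment from social choice perspectives. arXiv:2606.21550, 2026.
- G. H. Hardy, J. E. Littlewood and G. Pólya. Some simple inequalities satisfied by convex functions. *Messenger of Mathematics*, 1929.
- H. Joe. Majorization, entropy and paired comparisons. *Annals of Statistics* 16(2), 1988.
- K. Oko, A. Ulichney, N. Haghtalab and H. Bao. Distortion of AI alignment revisited: RLHF is a decent utilitarian aligner. *ICML*, 2026.
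- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- A. Rajkumar and S. Agarwal. A statistical convergence perspective of algorithms for rank aggregation from pairwise data. *ICML*, 2014.
- A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024. arXiv:2312.08358.
- E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 1929.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1(a)

Fix $x\in\mathbb R$. Let $S=\sigma(x-\hat u(b))$ with $b\sim\mu$, and let $m=\mathbb ES=F(x)$. Then $F'(x)=\mathbb E[S(1-S)]\le m(1-m)$.

We have $K=\mathbb E\frac S{1-S}\cdot\mathbb E\frac{1-S}S$, so there is $c>0$ with $c\,\mathbb E\frac S{1-S}=c^{-1}\mathbb E\frac{1-S}S=\sqrt K$. By Cauchy–Schwarz and then AM–GM,

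$$2+2\sqrt K=\mathbb E\frac{(cS+1-S)^2}{cS(1-S)}\ge\frac{(cm+1-m)^2}{cF'(x)}\ge\frac{4m(1-m)}{F'(x)} .$$

Since $(\operatorname{logit}F)'=F'/(F(1-F))$, we obtain

$$\frac2{1+\sqrt K}\le(\operatorname{logit}F)'(x)\le1\qquad\text{for all }x. \tag{4}$$

By (2), $\ell=\operatorname{logit}F(\hat u)$ and $\hat u(a)\ge\hat u(b)$. Integrating (4) from $\hat u(b)$ to $\hat u(a)$ proves the claim. ∎

### A.2 Proof of Theorem 3.1(b)

For a bounded nonincreasing $f$ on $(0,1)$, let

$$Q_f(s)=\int_0^s\!\!\int_s^1\sigma(f(x)-f(y))\,dy\,dx .$$

**Lemma A.1.** *If $Q_f(s)\le Q_g(s)$ for all $s\in(0,1)$, then $f\preceq g$.*

*Proof.* Both conditions ignore additive constants, so assume $\int f=\int g=0$. Put $\Delta=f-g$ and $H(s)=\int_0^s\Delta$. Then $H(0)=H(1)=0$. If $f\preceq g$ fails, $H$ attains a positive maximum at some $s\in(0,1)$.

For $x<s<y$, let $k(x,y)=\sigma'(f(x)-f(y))$. As $f$ is bounded, $k\ge k_0$ for some $k_0>0$. Both $f(x)-f(y)$ and $g(x)-g(y)$ lie in $[0,\infty)$, where $\sigma$ is concave. Hence

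$$Q_f(s)-Q_g(s)\ge\int_0^s\!\!\int_s^1k(x,y)\big(\Delta(x)-\Delta(y)\big)\,dy\,dx. \tag{5}$$

Fix $y$. The function $k(\cdot,y)$ is nondecreasing on $(0,s)$, so each nonempty level set $\{k(\cdot,y)>c\}$ is an interval from some $x_c$ to $s$. The integral of $\Delta$ over it is $H(s)-H(x_c)\ge0$, and it equals $H(s)$ when $c<k_0$. Integrating over $c>0$ gives

$$\int_0^sk(x,y)\Delta(x)\,dx\ge k_0H(s).$$

Now fix $x$. The function $k(x,\cdot)$ is nonincreasing on $(s,1)$, and $-\int_s^y\Delta=H(s)-H(y)\ge0$. The same argument gives

$$-\int_s^1k(x,y)\Delta(y)\,dy\ge k_0H(s).$$

The right side of (5) is therefore at least $k_0H(s)>0$, a contradiction. ∎

To prove the theorem, divide $(0,1)$ into consecutive intervals of lengths $\mu(a)$, in nonincreasing order of $\hat u$. Let $a_x$ be the alternative at $x$, and let $f(x)=\hat u(a_x)=\hat u^\downarrow(x)$.

Averaging (2) over $a$ gives $\lambda\int_0^1f=0$, because both $\mathrm{BC}$ and $F(\hat u)$ have mean $1/2$. Since $f$ is nonincreasing, $\lambda\int_0^sf\ge0$. Also, $\sigma(f(x)-f(y))$ integrates to $s^2/2$ over $(0,s)^2$. Integrating (2) over $(0,s)$ thus gives

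$$Q_f(s)+\frac{s^2}2\le\int_0^s\mathrm{BC}(a_x)\,dx=\mathbb E_z\int_0^sF_z\big(u(a_x,z)\big)\,dx,$$

where $F_z(y)=\mathbb E_b\,\sigma(y-u(b,z))$.

Write $g_z=u(\cdot,z)^\downarrow$. Since $F_z$ is increasing, the last integral is at most the integral over the top $s$ fraction of values of $u(\cdot,z)$, which is

$$\int_0^sF_z(g_z(x))\,dx=Q_{g_z}(s)+\frac{s^2}2 .$$

Finally, $g_z(x)-g_z(y)\ge0$ for $x<y$, so Jensen's inequality gives $\mathbb E_zQ_{g_z}(s)\le Q_{\mathbb E_zg_z}(s)$. Hence $Q_f\le Q_{\mathbb E_zg_z}$, and Lemma A.1 applies. ∎

### A.3 Proofs of Corollary 3.2 and Theorem 3.1(c)

Hardy et al. (1929) show that $f\preceq g$ implies $\int\phi(f-\int f)\le\int\phi(g-\int g)$ for every convex $\phi$. Apply this with $f=\hat u^\downarrow$ and $g=\mathbb E_zg_z$, and then use Jensen's inequality in $z$. This proves the first claim.

Letting $s\to0$ and $s\to1$ in the definition of $\preceq$, after dividing by $s$ and $1-s$ respectively, gives

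$$f(0+)-\textstyle\int f\le g(0+)-\int g,\qquad f(1-)-\int f\ge g(1-)-\int g.$$

Subtracting proves the bound on the range. It follows that $\sigma'(\beta)\le F'\le1/4$ on $[\min\hat u,\max\hat u]$, and (2) gives the last claim of the corollary.

For Theorem 3.1(c), shift $\hat u$ into $[0,\beta]$ and put $X=e^{\hat u}$. Then $X+e^\beta/X\le1+e^\beta$. Taking expectations and using AM–GM gives $2\sqrt{e^\beta K}\le1+e^\beta$, which is Kantorovich's inequality $\sqrt K\le\cosh(\beta/2)$. Hence $(1+\sqrt K)/2\le\cosh^2(\beta/4)$.

For sharpness, let $u$ not depend on $z$, so that $\hat u=u$ up to a constant. As $\mu$ tends to a point mass, $\ell(a)-\ell(b)\to u(a)-u(b)$. So the constant $1$ is optimal.

Next take four alternatives with utilities $0$, $\beta$ and $\beta/2\pm\varepsilon$. Let $\mu$ tend to the uniform distribution on the first two, and then let $\varepsilon\to0$. For the last two alternatives, the ratio of the learned gap to the log-odds gap tends to $1/(4\sigma'(\beta/2))=\cosh^2(\beta/4)$. ∎

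### A.4 Proof of Theorem 3.3

The function $T=4\sigma-2$ is odd, increasing and $1$-Lipschitz. On $[0,\infty)$ it is concave and subadditive, and $\kappa x\le T(x)\le x$ on $[0,\beta]$. Define

$$M(a)=4\,\mathrm{BC}(a)-2=\mathbb E_{z,b}\,T\big(u(a,z)-u(b,z)\big),\qquad w=\mathbb E_{z,b}\,T(u(b,z)).$$

Note that $M(\mu)=0$ and $\kappa\bar u(\mu)\le w<2$. Define also

$$\psi(q)=\begin{cases}4q-2,&q\le1/2,\\ \operatorname{logit}q,&q\ge1/2.\end{cases}$$

On $(0,1)$, this function is increasing, convex and continuously differentiable, and it equals $\max\{4q-2,\operatorname{logit}q\}$.

**Lemma A.2.** *For every $a$,*

$$w+M(a)\ \le\ w+\psi(\mathrm{BC}(a))\ \le\ \bar u(a)\ \le\ \frac{\gamma w+M(a)}\kappa .$$

*Proof.* The first inequality is immediate. For the others, we show that for $x,y\in[0,\beta]$,

$$\psi(\sigma(x-y))\le x-T(y),\qquad\kappa x\le\gamma T(y)+T(x-y). \tag{6}$$

Suppose $x\ge y$. Then $\psi(\sigma(x-y))=x-y\le x-T(y)$. Also $\kappa x=\kappa y+\kappa(x-y)\le T(y)+T(x-y)$, and $\gamma\ge1$.

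Suppose $x<y$, and put $d=y-x$. Then $\psi(\sigma(x-y))=-T(d)\le x-T(y)$, since $T$ is $1$-Lipschitz. The second claim reads

$$\gamma T(y)-T(d)-\kappa(y-d)\ge0 .$$

For fixed $d$, the left side is concave in $y\in[d,\beta]$. At $y=d$ it equals $(\gamma-1)T(d)\ge0$. At $y=\beta$ it equals $T(\beta)\big(\gamma-1-T(d)/T(\beta)+d/\beta\big)\ge0$. This proves (6).

Now set $x=u(a,z)$ and $y=u(b,z)$, and average over $z$ and $b$, using Jensen's inequality for $\psi$. ∎

**Upper bound.** A Borda winner $\hat a$ has $M(\hat a)\ge\max\{0,M(a)\}$ for every $a$. Therefore

$$\kappa\bar u(a)\le\gamma w+M(\hat a)\le\gamma\big(w+M(\hat a)\big)\le\gamma\,\bar u(\hat a).$$

**Lower bound** (after Gölz et al., 2025). Let $d$ attain the maximum in $\gamma$, and let $0<\varepsilon<\beta$. Take three alternatives and three contexts:

| Probability proportional to | $u(a,z)$ | $u(b,z)$ | $u(c,z)$ |
|---|---|---|---|
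| $1$ | $0$ | $\beta$ | $\beta-d$ |
| $T(d)/T(\beta)$ | $0$ | $0$ | $\beta$ |
| $(1+\varepsilon)T(\beta)/T(\varepsilon)$ | $\varepsilon$ | $0$ | $0$ |

As $\mu$ tends to the point mass on $b$, both $M(b)$ and $M(c)$ tend to $0$, while $M(a)$ tends to a positive multiple of $\varepsilon T(\beta)$. So $a$ is the unique Borda winner for some $\mu$ with full support. Moreover,

$$\frac{\bar u(c)}{\bar u(a)}=\frac{\beta\gamma\,T(\varepsilon)}{\varepsilon(1+\varepsilon)T(\beta)}\longrightarrow\frac\gamma\kappa\qquad\text{as }\varepsilon\to0.\qquad∎$$

### A.5 Lemmas on the RLHF policy

From here on $\lambda=0$. We often use Chebyshev's association inequality in the following form: if the ratio $\pi/\pi'$ and the function $f$ are both nondecreasing in $\hat u$, then $f(\pi)\ge f(\pi')$.

**Form of the policy.** Let $W$ be the set of Borda winners, which by (2) is the set of maximizers of $\hat u$. If $\tau\ge\log(1/\nu(W))$, then $\nu(\cdot\mid W)$ is feasible. So $\hat\pi$ is supported on $W$, and Theorem 3.3 bounds its distortion by $D(\beta)$. The case $\tau=0$ is trivial. For the upper bounds we may thus assume $0<\tau<\log(1/\nu(W))$.

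Let $\pi_t\propto\nu e^{t\hat u}$. By continuity, $\mathrm{KL}(\pi_t\|\nu)=\tau$ for some $t>0$. For every $\pi$,

$$t\big(\hat u(\pi_t)-\hat u(\pi)\big)=\mathrm{KL}(\pi\|\pi_t)+\tau-\mathrm{KL}(\pi\|\nu).$$

Hence $\hat\pi=\pi_t$. The same argument shows that the feasible maximizer of $M$ is proportional to $\nu e^{t'M}$ for some $t'>0$.

**Normalization.** Since $F$ is an increasing bijection from $\mathbb R$ onto $(0,1)$, we can shift $\hat u$ so that $F(0)=1/2-w/4$. Put

$$G(x)=4F(x)-2=\mathbb E_b\,T(x-\hat u(b)),\qquad h(x)=w+\psi(F(x)).$$

Because $u\ge0$, we have $G(\hat u(a))=M(a)\ge-w=G(0)$. Together with Lemma A.2, this gives

$$\hat u\ge0,\qquad\mathbb E_\mu T(\hat u)=w,\qquad h(0)=0,\qquad\bar u\ge h(\hat u),\qquad\mathbb E_\mu h(\hat u)\ge w. \tag{7}$$

The function $h$ is increasing, and $0<G'\le1$.

**A bound on competitors.** Let

$$\eta=\log(1+T(\beta))<\log3,\qquad\theta=\frac{T(\beta)}\eta=\frac{e^\eta-1}\eta<\frac2{\log3}.$$

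Apply the Donsker–Varadhan inequality $f(\pi)\le\mathrm{KL}(\pi\|\nu)+\log\mathbb E_\nu e^f$ to $f=\eta\bar u/\beta$. By convexity, $e^f\le1+(e^\eta-1)\bar u/\beta=1+\kappa\bar u$. Multiplying by $\theta$, we see that every feasible $\pi$ satisfies

$$\kappa\bar u(\pi)\le\theta\big(\tau+\kappa\bar u(\nu)\big). \tag{8}$$

**Lemma A.3.** *Let $s=\min\{t,1\}$ and $Z=\mathbb E_\nu e^{s\hat u}$. Then $2\frac{Z-1}{Z+1}\le\mathbb E_{\pi_t}T(\hat u)$.*

*Proof.* Put $X=e^{s\hat u}$. By association and $\hat u\ge0$,

$$\mathbb E_{\pi_t}T(\hat u)\ge\mathbb E_{\pi_s}T(s\hat u)=\frac2Z\,\mathbb E_\nu\frac{X(X-1)}{X+1}.$$

The function $X(X-1)/(X+1)=X-2+2/(X+1)$ is convex, so Jensen's inequality finishes the proof. ∎

**Lemma A.4.** *Let $Z=\mathbb E_\mu e^{\hat u}$. Then $h'(x)\ge4/(3+Z)$ for all $x\ge0$.*

*Proof.* Since $\hat u\ge0$, we have $\mathbb E_\mu e^{-\hat u}\le1$ and $K\le Z$. If $F(x)\ge1/2$, then (4) gives

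$$h'(x)\ge\frac2{1+\sqrt Z}\ge\frac4{3+Z}.$$

Suppose $F(x)<1/2$. Jensen's inequality gives $F(x)\ge e^x/(e^x+Z)$, so $1\le e^x\le Z$. By Jensen's inequality again,

$$h'(x)=\mathbb E_b\frac4{2+e^{x-\hat u(b)}+e^{\hat u(b)-x}}\ge\frac4{2+e^x+Ze^{-x}}\ge\frac4{3+Z}.\qquad∎$$

**Lemma A.5.** *If $\nu=\mu$ and $0<t\le1$, then $\bar u(\pi_t)\ge w+\mathrm{KL}(\pi_t\|\mu)$.*

*Proof.* Let $\rho=\pi_t/\mu$ and $\Delta_{ab}=\hat u(a)-\hat u(b)$. By Jensen's inequality,

$$q(a):=\mathbb E_b\,\sigma(t\Delta_{ab})=\mathbb E_b\frac{\rho(a)}{\rho(a)+\rho(b)}\ge\frac{\rho(a)}{\rho(a)+1}.$$

Thus $\psi(q)\ge\operatorname{logit}q\ge\log\rho$, and $\mathbb E_{\pi_t}\psi(q)\ge\mathrm{KL}(\pi_t\|\mu)$.

The function $g=\rho\,\psi'(q)$ is nondecreasing in $\hat u$. By convexity of $\psi$ and (2),

$$\mathbb E_{\pi_t}\big[\psi(\mathrm{BC})-\psi(q)\big]\ge\mathbb E_\mu\big[g\,(\mathrm{BC}-q)\big]=\tfrac12\mathbb E_{a,b}\big[(g(a)-g(b))\big(\sigma(\Delta_{ab})-\sigma(t\Delta_{ab})\big)\big]\ge0 .$$

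Here we used that $\sigma(x)-\sigma(tx)$ is odd and is nonnegative for $x\ge0$. Lemma A.2 now gives the claim. ∎

### A.6 Proof of Theorem 4.1

The lower bound follows from Theorem 3.3 by taking $\tau$ large.

For the upper bound, let $\nu=\mu$, $\hat\pi=\pi_t$ and $V=\bar u(\hat\pi)$, and let $\pi$ be feasible. Since $\theta/\kappa=\beta/\eta$, we must show

$$\kappa\bar u(\pi)\le\max\{\gamma,\theta\}\,V. \tag{9}$$

If $V\ge\eta$, then $\kappa\bar u(\pi)\le T(\beta)=\theta\eta\le\theta V$. If $t\le1$, then (8) and Lemma A.5 give $\kappa\bar u(\pi)\le\theta(\tau+w)\le\theta V$. It remains to treat the case $V<\eta$ and $t>1$.

**Step 1: the slope of $h$ is at least $1/\theta$.** Let $\rho=\hat\pi/\mu$. This is nondecreasing in $\hat u$, and $T(x-y)\ge T(x)-T(y)$ for $x\ge y\ge0$. Hence

$$\begin{aligned}M(\hat\pi)&=\tfrac12\mathbb E_{a,b}\big[(\rho(a)-\rho(b))\,T(\hat u(a)-\hat u(b))\big]\\&\ge\tfrac12\mathbb E_{a,b}\big[(\rho(a)-\rho(b))\big(T(\hat u(a))-T(\hat u(b))\big)\big]=\mathbb E_{\hat\pi}T(\hat u)-w .\end{aligned}$$

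The first line also shows $M(\hat\pi)\ge0$. Lemma A.2 gives $V\ge w+M(\hat\pi)$, so $V\ge w$ and $V\ge\mathbb E_{\hat\pi}T(\hat u)$.

By Lemma A.3, $Z=\mathbb E_\mu e^{\hat u}\le(2+\eta)/(2-\eta)$. Since $\eta<1.1$, we have $(2-\eta)(1+\eta/3)\ge1$. Therefore

$$\frac{3+Z}4\le1+\frac\eta{2(2-\eta)}\le1+\frac\eta2+\frac{\eta^2}6\le\frac{e^\eta-1}\eta=\theta .$$

By Lemma A.4, $\theta h(x)-x$ is nondecreasing on $[0,\infty)$.

**Step 2: the gain in learned utility is at most $\theta(V-w)$.** By Step 1, association and (7),

$$\hat u(\hat\pi)-\hat u(\mu)\le\theta\big(\mathbb E_{\hat\pi}h(\hat u)-\mathbb E_\mu h(\hat u)\big)\le\theta(V-w).$$

**Step 3: no feasible policy gains more in $M$.** Let $\pi'$ be the feasible maximizer of $M$. Both $\pi'/\mu$ and $\hat u-M=\hat u-G(\hat u)$ are nondecreasing in $\hat u$. By association, $M(\mu)=0$, and the optimality of $\hat\pi$,

$$M(\pi)\le M(\pi')\le\hat u(\pi')-\hat u(\mu)\le\hat u(\hat\pi)-\hat u(\mu).$$

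Combining Steps 2 and 3 with Lemma A.2 gives

$$\kappa\bar u(\pi)\le\gamma w+M(\pi)\le\gamma w+\theta(V-w).$$

This proves (9), since $0\le w\le V$.

Finally, for $\beta\ge28$, the choice $d=4$ gives

$$\gamma\ge1+\tanh2-\tfrac17>1.821>\frac2{\log3}>\theta .$$

So the two bounds coincide. ∎

### A.7 Proof of Theorem 4.2

**Upper bound.** Let $\hat\pi=\pi_t$ and $V=\bar u(\hat\pi)$. We show that $\kappa\bar u(\pi)\le8CV$ for every feasible $\pi$. Since $\kappa\bar u(\pi)\le2$, we may assume $CV\le1/2$. By (7), association and $\nu\ge\mu/C$,

$$V\ge\mathbb E_\nu h(\hat u)\ge\mathbb E_\mu h(\hat u)/C\ge w/C .$$

Thus $w\le CV\le1/2$.

For $x,y\ge0$, put $\xi=\tanh(x/2)$ and $\zeta=\tanh(y/2)$. Then

$$T(x-y)+T(y)=\frac{2\xi(1-\zeta^2)}{1-\xi\zeta}\ge T(x)(1-\zeta).$$

Averaging over $y=\hat u(b)$ gives, for $x\ge0$,

$$h(x)\ge G(x)+w\ge(1-w/2)\,T(x)\ge\tfrac34T(x). \tag{10}$$

So $\mathbb E_{\hat\pi}T(\hat u)\le4V/3\le2/3$. With $s=\min\{t,1\}$, Lemma A.3 gives $\mathbb E_\nu e^{s\hat u}\le1+2V\le2$. Since $e^{s\hat u}-1\ge0$, we also get $\mathbb E_\mu e^{s\hat u}\le1+2CV\le2$.

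*Case $t\ge1$.* Lemma A.4 and (7) give $\hat u\le\frac54h(\hat u)\le\frac54\bar u$. Also $M=G(\hat u)\le\hat u-w$. By Lemma A.2,

$$\kappa\bar u(\pi)\le(\gamma-1)w+\hat u(\pi)\le w+\hat u(\hat\pi)\le\big(C+\tfrac54\big)V .$$

*Case $t<1$.* Here $\hat\pi/\nu\ge1/2$, so $\bar u(\nu)\le2V$. We claim that $h(x)\ge\frac49tx$ for $x\ge0$.

For $tx\le3$, this follows from (10), concavity of $T$ and $T(3)>16/9$. For $tx\ge3$, the bound $\sigma(y)\le e^{ty}$ gives $1-F(x)\le2e^{-tx}\le1/2$. Hence $h(x)\ge tx-\log4\ge tx/2$, which proves the claim.

It follows that $\tau=t\hat u(\hat\pi)-\log\mathbb E_\nu e^{t\hat u}\le t\hat u(\hat\pi)\le\frac94V$. By (8) and $\kappa\le1$,

$$\kappa\bar u(\pi)\le\frac2{\log3}\Big(\frac94+2\Big)V\le8V .$$

**Lower bound.** Let $R=\log C\le\beta/2$, with $C$ large. All implied constants below are absolute. Take four alternatives and three contexts:

| Probability | $u(o,z)$ | $u(a,z)$ | $u(b,z)$ | $u(c,z)$ |
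|---|---|---|---|---|
| $1/C$ | $0$ | $R$ | $R$ | $0$ |
| $1/2$ | $0$ | $0$ | $2R$ | $\beta$ |
| $1/2-1/C$ | $0$ | $0$ | $2R$ | $0$ |

Let $\nu(b)=1/C$ and $\nu(c)=1/(C\beta)$, and split the remaining mass equally between $o$ and $a$. Writing $\delta_x$ for the point mass on $x$, let $\mu=(1-C^{-3})\delta_b+C^{-3}\nu$. Then $\mu/C\le\nu\le C^3\mu$.

For this instance, shift $\hat u$ so that $\hat u(b)=0$. By (2), $|\sigma(\hat u(x))-p(x,b)|\le2C^{-3}$ for every alternative $x$. The table gives

$$p(o,b)=\Theta(C^{-2}),\qquad p(a,b)=\Theta(C^{-1}),\qquad\tfrac14\le p(c,b)\le\tfrac12+O(C^{-2}).$$

Therefore $\hat u(o)=-2R+O(1)$, $\hat u(a)=-R+O(1)$ and $\hat u(c)=O(1)$.

Take $t=1/R$ and $\tau=\mathrm{KL}(\pi_t\|\nu)$, so that $\hat\pi=\pi_t$. Then $\hat\pi/\nu=O(1)$, which gives

$$\bar u(\hat\pi)=O(\bar u(\nu))=O(R/C).$$

As $C\to\infty$, uniformly in $\beta$, we have $\hat\pi(a)\to\sigma(1)$ and $\nu(a)\to1/2$. By Pinsker's inequality, $\tau\ge\tau_0$ for an absolute constant $\tau_0\in(0,1)$.

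Let $\varepsilon=\tau_0/\log(C\beta)$ and $\pi=(1-\varepsilon)\nu+\varepsilon\delta_c$. By convexity, $\mathrm{KL}(\pi\|\nu)\le\varepsilon\log(C\beta)\le\tau$, so $\pi$ is feasible. Since $\bar u(\pi)\ge\varepsilon\beta/2$,

$$\frac{\bar u(\pi)}{\bar u(\hat\pi)}=\Omega\Big(\frac{C\beta}{\log C\,\log(C\beta)}\Big).\qquad∎$$
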